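# How Many External Controls Can Pass as Trial Controls? A Phase Transition for Influence-Based Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based borrowing enlarges the control arm of a randomized trial with external controls that barely perturb the trial's outcome model. The enlarged arm is then analyzed as an independent sample. We ask how many controls can be borrowed before this description becomes false.

We study Gaussian linear regression with $n$ trial controls, $d$ covariates and $d/n\to\gamma\in(0,1)$. The external distribution is unknown and satisfies only an overlap condition. We determine when the pooled arm can be made close in total variation to a genuine arm of the same size. The capacity is of order $\sqrt n$ if $\gamma<1/2$, and of order $n^{1-d/n}(\log n)^{d/n-1/2}$ if $\gamma>1/2$. A randomized cutoff on the influence score of Yang, Li and Wu attains both orders. Above the transition, low influence is also necessary in the worst case, and imitating the fitted outcome distribution loses a power of $n$. The transition disappears if the trial's own records may be altered.

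## 1 Introduction

A small randomized controlled trial (RCT) can be supplemented with untreated patients from other sources, although their outcomes may follow a different law. Yang, Li and Wu [1] score each external control by its influence on the model fitted to the trial controls, and borrow those with low scores. Their consistency result treats the borrowed controls as independent observations that are exchangeable with the trial controls [1, Assumption 3 and Lemma 2]. The selection is meant to make this premise plausible. However, it uses the outcomes of both samples.

*This paper asks how far selection can make that premise true. There are two parts: (a) how many external controls can be added so that the pooled arm remains indistinguishable from a genuine one, and (b) whether low influence is the right criterion for choosing them.*

*For part (a)*, we find the exact order of this number in the linear model:

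$$
B_n=\begin{cases}\sqrt n, & \gamma<1/2,\\ n^{1-d/n}(\log n)^{d/n-1/2}, & \gamma>1/2.\end{cases}\tag{1}
$$

Borrowing $o(B_n)$ controls can be made undetectable. Borrowing many more than $B_n$ is detectable in the worst case, whatever rule is used.

*For part (b)*, one might expect the best borrowed set to resemble the trial controls, with residuals of the usual size. For $\gamma>1/2$ this is false. To reach capacity, a rule must borrow controls whose influence is far smaller than that of a typical new trial patient.

Our contributions are the following.

- We give a finite-sample limit that applies to every borrowing rule (Proposition 1).
- We show that an influence cutoff attains (1) without knowledge of the external distribution (Theorem 1).
- We prove that low influence is necessary above the transition (Theorem 2), and that no rule improves on (1) (Theorem 3).

## 2 Related Work

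The use of historical controls goes back to Pocock [2]. Individual controls have been selected by bias penalization [3], conformal scores [4] and influence scores [1]. The influence approach is extended in [5, 6], including a consistency result for the selected set under a separation condition. Post-selection inference for conformal borrowing uses randomization tests [4] or conditions that ensure exact recovery of the comparable set [7]. We assume neither separation nor the existence of a comparable subpopulation.

The closest mathematical work is *sample amplification*, from which we take our total variation criterion. Axelrod, Garg, Sharan and Valiant [8] show that a $d$-dimensional Gaussian location sample can be enlarged by order $n/\sqrt d$ points if the original points may be changed. If those points must be kept, they show that adding one point becomes possible at $n\asymp d/\log d$, but do not determine how many can be added. Regression appears there as a numerical illustration. Axelrod et al. [9] give general constructions based on sufficiency and on shuffling in draws from a learned distribution, with lower bounds for unrestricted amplification. Our Propositions 1 and 2 adapt arguments from these two papers.

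To our knowledge, the sharp rate for regression with the original records retained, its transition at $d=n/2$, and the necessity of low influence are new. Our proofs use several existing ideas: the leave-one-out verifier of [8], truncated second moments from sparse mixture detection [10, 11], a covariance identity from the analysis of cross-validation [12], and a martingale bound on total variation [13].

## 3 Preliminaries

The trial controls $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from the law $P_\beta$ given by

$$
X\sim N(0,I_d),\qquad Y=X^\top\beta+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X,
$$

with $\beta\in\mathbb R^d$ unknown. This is the control model of the "Linear" design in [1]. Throughout,

$$
\gamma_n=d/n\to\gamma\in(0,1),\qquad v=d/(n-d).
$$

Large ratios arise with small control arms. For example, the simulations of [3] use 12 covariates and as few as 20 controls. We write $\phi,\phi_d$ for the standard normal densities, $\Phi$ for the distribution function, and $\bar\Phi=1-\Phi$.

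The external pool is an unlimited i.i.d. sequence from a density $q$, with law $Q$, independent of the trial. Fix a constant $\Lambda\ge2$.

**Assumption 1 (Overlap).** There are $s>0$ and a set $G\subset\mathbb R^d$ of standard Gaussian measure at least $1/\Lambda$ such that

(a) $q(x,y)\le\Lambda s\,\phi_d(x)$ everywhere;

(b) $q(x,y)\ge s\,\phi_d(x)$ whenever $x\in G$ and $|y-x^\top\beta|\le1$.

Let $\mathcal M$ be the set of pairs $(\beta,Q)$ satisfying Assumption 1. It contains the exchangeable case $Q=P_\beta$. For suitable $\Lambda$, it also allows outcome drift of bounded mean square, a different noise variance, and a fixed fraction of outliers with bounded conditional density.

A *borrowing rule* uses the trial controls, the pool and auxiliary randomness to choose a set $\mathcal S$ of $K\ge1$ external controls. The *pooled arm* consists of the resulting $n+K$ records in random order, without source labels. Define the rule's *defect* and the minimax defect by

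$$
\Delta(\beta,Q)=\mathrm{TV}\big(\text{law of the pooled arm},\,P_\beta^{\otimes(n+K)}\big),\qquad 
\Delta_n^*(K)=\inf_{\text{rules}}\ \sup_{(\beta,Q)\in\mathcal M}\Delta(\beta,Q).
$$

If the borrowed controls have the trial's covariate law, the exchangeability and independence used in [1, Lemma 2] imply zero defect. In general, take any interval for the treatment effect that is valid with $n+K$ genuine controls and an independent treated arm. It loses at most $\Delta$ in coverage when given the pooled arm.

## 4 Motivation

The first obstacle is that a larger genuine sample estimates $\beta$ more accurately. Let $T_m$ have the law of $\chi^2_d/\chi^2_{m-d+1}$, with independent numerator and denominator.

**Proposition 1.** *For all $n>d$ and all $K$,*

$$
\Delta_n^*(K)\ge\sup_{x>0}\{\mathbb P(T_{n+K}\le x)-\mathbb P(T_n\le x)\}.
$$

*If $K/\sqrt n\to c\in[0,\infty]$, the right side tends to $2\Phi\big(c\sqrt{\gamma/\{8(1-\gamma)\}}\big)-1$.*

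If records could be rewritten, this would be the only obstacle.

**Proposition 2.** *Let $n>d+1$. There is a randomized map from the trial controls to $n+K$ records whose output is within total variation $K\sqrt d/(n-d-1)$ of $P_\beta^{\otimes(n+K)}$ for every $\beta$.*

Rewriting therefore has capacity $\sqrt n$ for every $\gamma<1$. Borrowing meets a second obstacle. A control chosen to agree with the least-squares fit $\hat\beta$ inherits the prediction error $X^\top(\hat\beta-\beta)$, whose variance is about $v$. This exceeds the noise variance exactly when $d>n/2$. We will show that beyond this point a single extreme borrowed record can expose the whole pooled arm.

## 5 Borrowing Below an Influence Cutoff

Let $W=\sum_{i\le n}X_iX_i^\top$, and let $r_i$ be the trial residuals. For $z=(x,y)$, put $u(z)=y-x^\top\hat\beta$. Under unpenalized squared loss the Hessian is $2W/n$, so the influence score of [1] is

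$$
\mathcal{IF}(z)=2n\,|u(z)|\sum_{i\le n}|r_i|\,|X_i^\top W^{-1}x|.
$$

We rescale it without changing the ranking:

$$
I(z)=\frac{\pi\,\mathcal{IF}(z)}{4n\sqrt d}=|u(z)|\,w(x),\qquad w(x)=\frac{\pi}{2\sqrt d}\sum_{i\le n}|r_i|\,|X_i^\top W^{-1}x|.
$$

**Lemma 1.** *If $X\sim N(0,I_d)$ is independent of the trial, then $\mathbb E|w(X)^{-1}-1|=O(n^{-1/2})$ and $\mathbb E\,w(X)^{-3}=O(1)$.*

Let $a(u)=(1-|u|)_+^2$. Set $t=1/2$ if $\gamma<1/2$, and $t=(\log n)^{-1/2}$ otherwise. The rule has two steps.

**Step 1.** Fit the outcome model once, using all trial controls.

**Step 2.** Scan the pool, accept each $z$ independently with probability $a(I(z)/t)$, and stop after $K$ acceptances. If the scan never ends, take the first $K$ records.

**Theorem 1 (Attainment).** *If $\gamma\ne1/2$, there is $C=C(\gamma,\Lambda)$ such that, for large $n$ and all $K$, this rule satisfies*

$$
\sup_{(\beta,Q)\in\mathcal M}\Delta(\beta,Q)\le CK/B_n.
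$$

*If $\gamma=1/2$, the bound is $Kn^{-1/2+o(1)}$.*

The rule does not use $Q$, $s$ or $\Lambda$. The proof also shows that it inspects only $O_{\mathbb P}(K/(st))$ records. Searching a much larger pool for still smaller scores is harmful.

**Proposition 3.** *Let $Q=P_\beta$, and borrow the $K$ lowest-scoring records among $N$. If $N/n\to\infty$ and $K/N\to0$, then $\Delta(\beta,Q)\to1$, even for $K=1$.*

## 6 Optimality of Influence-Based Borrowing

### 6.1 Low Influence Is Necessary

Let $K_\alpha$ count the borrowed controls with $\max\{|u(z)|,I(z)/2\}\ge\alpha$. Thus $K_0=K$.

**Theorem 2 (Necessity).** *Let $\gamma>1/2$ and $0\le\alpha=\alpha_n\le\sqrt{\log n}$. Put*

$$
B_n(\alpha)=B_n\exp\{-\tfrac12(1-\gamma_n)\,\alpha\sqrt{\log n}\},
$$

*and let $k_n/B_n(\alpha)\to\infty$. There are Gaussian pools $Q_n$ with the following property. For any sequence of rules, even rules that know $Q_n$, there are $\beta_n$ with $(\beta_n,Q_n)\in\mathcal M$ and*

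$$
\Delta(\beta_n,Q_n)\ge\mathbb P_{\beta_n,Q_n}(K_\alpha\ge k_n)-o(1).
$$

**Corollary 1.** *Let $\gamma>1/2$.*

*(a) Suppose $\liminf K/B_n>0$ and a rule has defect at most $\epsilon$ throughout $\mathcal M$. Let $\omega_n\to\infty$. At some sequence of points of $\mathcal M$, with probability at least $1-\epsilon-o(1)$, all but $o(K)$ borrowed controls have $I(z)\le\omega_n/\sqrt{\log n}$.*

*(b) Suppose a rule applied to $Q_n$ borrows conditionally i.i.d. draws from the fitted law $P_{\hat\beta}$. Its worst-case defect tends to one whenever $K\ge n^{1-\gamma-(1-\gamma)^2/9}$.*

A genuine new trial control meets the bound in (a) with probability only $O(\omega_n/\sqrt{\log n})$. At capacity, the borrowed controls must therefore be individually atypical for the pooled arm to look genuine.

### 6.2 The Borrowing Capacity

**Theorem 3 (Capacity).** *If $\gamma\neq1/2$, then*

$$
\Delta_n^*(K)\to0\iff K/B_n\to0,\qquad\text{and}\qquad K/B_n\to\infty\implies\Delta_n^*(K)\to1.
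$$

*If $\gamma=1/2$, then $\Delta_n^*(K)\to0$ when $K\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and $\Delta_n^*(K)\to1$ when $K/\sqrt n\to\infty$.*

The capacity exponent is thus $\min\{1/2,1-\gamma\}$ for every $\gamma\in(0,1)$, and the influence cutoff attains it. The capacity is always $o(n)$. Under overlap alone, no selection rule can justify treating the control arm as a genuine sample that is larger by a constant factor.

## 7 A Numerical Example

The linear simulation of [1] has $n=100$ and $d=8$, and its table of results goes up to $K=300$. Proposition 1 can be evaluated directly at these sizes.

| $K$ | $x$ | $\mathbb P(T_{n+K}\le x)$ | $\mathbb P(T_n\le x)$ | Lower bound on $\Delta_n^*(K)$ |
|---|---|---|---|---|
| 100 | 0.060 | 0.821 | 0.307 | 0.51 |
| 300 | 0.038 | 0.936 | 0.107 | 0.82 |

These are worst-case bounds over $\mathcal M$. They do not describe the particular pool simulated in [1].

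## 8 Conclusion

We determined how many external controls can pass as trial controls in a linear model. An influence cutoff reaches this capacity, and for $\gamma>1/2$ every rule that reaches it must favor low influence in the worst case.

The analysis assumes a Gaussian design and a known noise variance. At $\gamma=1/2$ it identifies only the exponent. The least favorable pools are very diffuse, so a known bound on outcome drift may permit more borrowing. Finally, total variation protects all pooled analyses at once, and a particular estimator may remain valid beyond $B_n$.

## Appendix A. Technical Proofs

Constants $c,C>0$ depend only on $\gamma$ and $\Lambda$. Except in the finite-sample statements, $n$ is large. Matrix norms are operator norms, and $\mathbf X$ is the trial design matrix. We use three standard facts.

**(F1)** For a genuine sample of size $m$, let $W_m$ be the Gram matrix and $\delta_m$ the least-squares error. Given the design and residuals, $\delta_m\sim N(0,W_m^{-1})$. Unconditionally, $\delta_m$ is spherically symmetric and $\|\delta_m\|^2\sim T_m$. For $|m-n|\le\sqrt n$, chi-square concentration gives

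$$
\mathbb P\big(\big|\|\delta_m\|^2-v\big|>n^{-1/3}\big)\le e^{-cn^{1/3}}.
$$

**(F2)** For $m\ge d+4$ and $x\ge1$, [14, Proposition 10.4] gives

$$
\mathbb P\big(\|W_m^{-1}\|^{1/2}\ge ex\sqrt m/(m-d+1)\big)\le x^{-(m-d+1)}.
$$

Hence $\mathbb E\|W_m^{-1}\|^4\le Cn^{-4}$ for $|m-n|\le\sqrt n$.

**(F3)** Let $H$ and $\tilde r$ be the hat matrix and residual vector of the pooled arm. Let $V=X_{\mathcal S}W^{-1}X_{\mathcal S}^\top$. The Woodbury formula and the normal equations give

$$
I_K+V=(I_K-H_{\mathcal{SS}})^{-1},\qquad u_{\mathcal S}=(I_K+V)\,\tilde r_{\mathcal S}.
$$

### Proof of Proposition 1

*First*, we construct a least favorable prior. Let $\Pi$ be uniform on $\{\|\beta\|\le\rho\}$, and let $Q=N(0,I_d)\otimes N(0,(\rho+1)^2)$. Assumption 1 holds on the support of $\Pi$, with $G=\{|x^\top\beta|\le\rho\}$ and $s=\phi(0)/\{2(\rho+1)\}$.

Put $\delta=\hat\beta-\beta$. The triple $(\mathbf X,r,\delta)$ is independent of $\beta$. Given this triple, $\hat\beta$ is uniform on the ball shifted by $\delta$. Replace $\hat\beta$ by an independent draw from $\Pi$, and set $Y=\mathbf X\hat\beta+r$ and $\beta=\hat\beta-\delta$. By dominated convergence, the resulting change in total variation tends to zero as $\rho\to\infty$ with $n$ fixed. Under the modified law $\mathbb P^\circ$,

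$$
\delta\mid(\text{trial, pool, auxiliary randomness})\sim N(0,W^{-1}).\tag{A.1}
$$

*Second*, let $\tilde\beta$ be the pooled least-squares estimate. By Anderson's inequality, shifting a centered Gaussian vector cannot increase its probability of lying in a centered ball. Thus (A.1) gives

$$
\mathbb P^\circ(\|\tilde\beta-\beta\|^2\le x)\le\mathbb P(T_n\le x).
$$

For a genuine sample this event has probability $\mathbb P(T_{n+K}\le x)$. The difference is a lower bound on $\int\Delta\,d\Pi$, up to an error that vanishes as $\rho\to\infty$.

*Finally*, if $K/\sqrt n\to c<\infty$, the delta method gives

$$
\sqrt n\log(T_{n+K}/v)\xrightarrow{d}N\Big(-\frac c{1-\gamma},\frac2{\gamma(1-\gamma)}\Big).
$$

Comparison with $K=0$ yields the stated limit. The case $c=\infty$ follows because $T_m$ is stochastically decreasing in $m$. $\square$

### Proof of Proposition 2

Draw $K$ fresh covariate vectors, and let $W'$ be the Gram matrix of all $n+K$ covariates. The Gram matrix and least-squares estimate are sufficient for $\beta$. Output a sample of size $n+K$ from the conditional law given that this statistic equals $(W',\hat\beta)$. It suffices to compare $(W',\zeta)$, where $\zeta=W'^{1/2}\delta$, with $W'$ paired with an independent standard normal vector.

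The stacked design is $UW'^{1/2}$, where $U$ is a uniform orthonormal frame independent of $W'$. If $U_1$ consists of its first $n$ rows, then $\zeta=(U_1^\top U_1)^{-1}U_1^\top\varepsilon$. So $\zeta$ is spherically symmetric and independent of $W'$. Moreover,

$$
\|\zeta\|^2=\delta^\top W\delta+\sum_{j>n}(X_j^\top\delta)^2\sim\chi_d^2\,(1+T),\qquad T=\chi_K^2/\chi^2_{n-d+1},
$$

with independent chi-square variables. Hence $\zeta$ has the mixture law $N(0,(1+T)I_d)$. By Pinsker's inequality, its distance from $N(0,I_d)$ is at most $\sqrt d\,\mathbb ET=K\sqrt d/(n-d-1)$. $\square$

### Proof of Lemma 1

Let $h=\mathbf XW^{-1}X$, $e=r/\|r\|$ and $e'=h/\|h\|$. Then $w(X)=(\pi/2)w_1w_2$, where

$$
w_1=\sum_i|e_ie_i'|\le1,\qquad w_2=\|r\|\|h\|/\sqrt d.
$$

We have $\|r\|^2\sim\chi^2_{n-d}$ and $\|h\|^2\sim T_n$. Thus $\|w_2-1\|_{L^2}\le Cn^{-1/2}$, and every fixed positive or negative moment of $w_2$ is bounded.

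The vectors $r$ and $h$ are orthogonal. Multiplying $\mathbf X$ and $\varepsilon$ by the same orthogonal matrix preserves their law and rotates both vectors. Hence $(e,e')$ is a uniform orthonormal pair. Represent it by applying Gram–Schmidt to two independent $N(0,I_n/n)$ vectors. Bernstein's inequality, applied to their squared norms, their inner product and the sum of their absolute coordinate products, gives

$$
\mathbb P(|w_1-2/\pi|>x)\le Ce^{-cnx^2}.
$$

The first ten rows of $(e,e')$ have a joint density bounded by $Cn^{10}$ [15, Chapter 7]. The arithmetic–geometric mean inequality gives $w_1^{-8}\le\prod_{i\le10}|e_ie_i'|^{-4/5}$, so $\mathbb Ew_1^{-8}\le Cn^{10}$. Since $\mathbb P(w_1<1/2)\le Ce^{-cn}$, Hölder's inequality gives $\mathbb Ew_1^{-6}\le C$.

It follows that $\mathbb Ew^{-3}\le C$ and $\|w-1\|_{L^2}\le Cn^{-1/2}$. The Cauchy–Schwarz inequality then bounds $\mathbb E|w^{-1}-1|$. $\square$

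### Proof of Theorem 1

We need a form of the inequality in [13], and include its short proof.

**Lemma A.1.** *Let two laws $P,P'$ of a sequence of length $K$ have conditional densities $p_j,p_j'$ given the past. Put $h_j=\int(\sqrt{p_j}-\sqrt{p'_j})^2$ and $\bar h=\mathbb E_P\sum_jh_j$. Then $\mathrm{TV}(P,P')\le6\bar h^{1/2}$.*

*Proof.* Let $M_k=\prod_{j\le k}(p_j'/p_j)^{1/2}$. Under $P$, its $k$th increment has conditional mean $-M_{k-1}h_k/2$ and conditional second moment at most $M_{k-1}^2h_k$. Let $\sigma$ be the first time $M_k>2$, or $K$ if there is none. The Doob decomposition gives $\mathbb E|M_\sigma-1|\le\bar h+2\bar h^{1/2}$. Also,

$$
\mathrm{TV}(P,P')=\mathbb E(1-M_K^2)_+\le2\mathbb E|M_\sigma-1|.
$$

This proves the claim for $\bar h\le1$, and otherwise it is trivial. $\square$

Replacing every $y$ by $y-x^\top\beta$, we may assume $\beta=0$. Write $P=P_0$, with density $p$. We may also assume $K\le\sqrt n$, since otherwise the bound is trivial. For $\delta\in\mathbb R^d$, define

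$$
a_\delta(z)=a\big((y-x^\top\delta)/t\big),\qquad A(\delta)=\int qa_\delta,\qquad \nu_\delta=qa_\delta/A(\delta),
$$

with $\nu_\delta=p$ if $A(\delta)=0$. Below, $\mathbb P_X$ and $\mathbb E_X$ integrate over an independent $X\sim N(0,I_d)$.

*First*, we show that for some $c_0>0$ and all $|m-n|\le\sqrt n$,

$$
\mathbb P\{A(\delta_m)<c_0st\}\le C/n.\tag{A.2}
$$

Since $t\le1/2$, Assumption 1(b) gives $A(\delta)\ge(2st/3)\psi(\delta)$, where $\psi(\delta)=\mathbb P_X(X\in G,|X^\top\delta|\le1/2)$.

Fix $\rho>0$ and put $p_\rho=\mathbb P(|N(0,\rho^2)|\le1/2)$. For an orthonormal basis $(e_i)$, the functions $\mathbf 1\{|\rho X^\top e_i|\le1/2\}-p_\rho$ are orthogonal and have norm at most one. Bessel's inequality yields

$$
\sum_{i\le d}\{\psi(\rho e_i)-p_\rho\mathbb P_X(G)\}^2\le1.
$$

Averaging over bases shows that $\psi(\delta_m)-p_\rho\mathbb P_X(G)$ has second moment at most $1/d$ given $\|\delta_m\|=\rho$. Chebyshev's inequality and (F1) prove (A.2).

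Call $\delta$ *good* if $A(\delta)\ge c_0st$. For good $\delta$, the covariate density under $\nu_\delta$ is at most $C\phi_d$.

*Second*, we remove the weight $w$. Given the trial, the borrowed controls are i.i.d. with density proportional to $q(z)a(w(x)u(z)/t)$. Since $a$ decreases in $|u|$,

$$
\int q\,|a(wu/t)-a(u/t)|\le\tfrac23\Lambda st\,\mathbb E_X|w(X)^{-1}-1|.
$$

Dividing by $A(\delta_n)$ bounds the total variation between the normalized densities. By Lemma 1 and (A.2), replacing the borrowed controls by i.i.d. draws from $\nu_{\delta_n}$ costs at most $CK/\sqrt n$.

*Third*, we compare this with a scheme that refits after each draw. The function $\sqrt a$ is 1-Lipschitz and supported on $[-1,1]$. For good $\delta$ and any $\delta'$, it follows that

$$
\int(\sqrt{\nu_\delta}-\sqrt{\nu_{\delta'}})^2\le\frac4{A(\delta)}\int q(\sqrt{a_\delta}-\sqrt{a_{\delta'}})^2\le\frac{C\|\delta-\delta'\|^2}{t^2}.
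$$

Condition on a trial with good $\delta_n$. Under $\nu_{\delta_n}$ we have $|u|\le t$, $\mathbb E\|Xu\|^2\le Ct^2d$ and $\|\mathbb E(Xu)\|\le Ct$. Adding $j$ i.i.d. draws moves the fit by at most $\|W^{-1}\|\,\|\sum X_iu_i\|$, where the sum runs over the draws. The mean square of this move is at most $Ct^2\|W^{-1}\|^2(jd+j^2)$.

Apply Lemma A.1 with the i.i.d. scheme as the first law. Then $\bar h\le CK^2n\|W^{-1}\|^2$. By (F2) and (A.2), switching to the refitting scheme costs at most $CK/\sqrt n$.

Let $\epsilon_m$ be the defect from adding one draw from $\nu_{\delta_m}$ to $m$ genuine records and shuffling. Each step of the refitting scheme is a Markov kernel on unordered samples. Contraction of total variation and the triangle inequality give

$$
\Delta\le CK/\sqrt n+\sum_{m=n}^{n+K-1}\epsilon_m.\tag{A.3}
$$

*Fourth*, we truncate the one-step likelihood ratio. Define $\ell>0$ by

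$$
\ell^2=\begin{cases}2\log n,&\gamma<1/2,\\2\gamma_n\log(n/\log n),&\gamma\ge1/2.\end{cases}
$$

For $\gamma>1/2$, the identity $\gamma_n/v=1-\gamma_n$ gives

$$
e^{\ell^2/(2v)}=B_n/\sqrt{\log n},\qquad e^{(1-1/v)\ell^2/2}=n/B_n^2.\tag{A.4}
$$

Put

$$
f_\delta=\frac{q\,a_\delta\,\mathbf 1\{|y|\le\ell\}}{\max\{A(\delta),c_0st\}}\le\nu_\delta,\qquad F(\delta)=\int f_\delta,\qquad \xi(z;\delta)=\frac{f_\delta(z)}{p(z)}-F(\delta).
$$

Let $Z_1,\dots,Z_{m+1}$ be i.i.d. from $P$. Let $\delta_{-i}$ be the fit without $Z_i$, and set $\xi_i=\xi(Z_i;\delta_{-i})$. The shuffled sample has likelihood ratio

$$
L=\frac1{m+1}\sum_i\frac{\nu_{\delta_{-i}}(Z_i)}{p(Z_i)}\ge\frac1{m+1}\sum_i\{F(\delta_{-i})+\xi_i\}.
$$

Since $\epsilon_m=\mathbb E(1-L)_+$,

$$
\epsilon_m\le\mathbb E\{1-F(\delta_m)\}+\big\{\mathbb E\xi_1^2/n+|\mathbb E\xi_1\xi_2|\big\}^{1/2}.\tag{A.5}
$$

By (A.2), (F1) and the Gaussian tail bound,

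$$
\mathbb E\{1-F(\delta_m)\}\le\frac Cn+C\,\mathbb P(|X^\top\delta_m|>\ell-t)\le\frac Cn+\frac C\ell\,e^{-\ell^2/(2v)+t\ell/v}.\tag{A.6}
$$

Write $\chi_\delta=\mathbf 1\{|y-x^\top\delta|\le t,\ |y|\le\ell\}$, so that $f_\delta\le Ct^{-1}\phi_d\chi_\delta$. If $|\|\delta\|^2-v|\le n^{-1/3}$ and $|y|\le\ell$, then

$$
\mathbb P_X(|y-X^\top\delta|\le t)\le Ct\,e^{-y^2/(2v)+t|y|/v}.
$$

The ratio $f_\delta/p$ is bounded by a power of $n$, so the exceptional event in (F1) contributes $o(1)$. Consequently,

$$
\mathbb E\xi_1^2\le\frac Ct\int_0^\ell e^{(1-1/v)y^2/2+ty/v}\,dy+o(1).\tag{A.7}
$$

We evaluate these bounds in the three regimes.

- If $\gamma<1/2$, then $\lim v<1$. So (A.6) is $O(1/n)$ and (A.7) is $O(1)$.
- If $\gamma>1/2$, then $\lim v>1$ and $t\ell\asymp1$. By (A.4), (A.6) is $O(1/B_n)$ and (A.7) is $O(n/B_n^2)$.
- If $\gamma=1/2$, the bounds are $n^{-1/2+o(1)}$ and $n^{o(1)}$, respectively.

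*Finally*, we bound the covariance. Let $\delta$ and $W_*$ be the fit and Gram matrix of $Z_3,\dots,Z_{m+1}$. Adding $z'=(x',y')$ moves the fit by a vector $\eta(z')$ with

$$
\|\eta(z')\|\le\|W_*^{-1}\|\,\|x'\|\,|y'-x'^\top\delta|.\tag{A.8}
$$

Put $D(z,z')=\xi(z;\delta+\eta(z'))-\xi(z;\delta)$. For every fixed fit, $\xi$ has $P$-mean zero. Integrating over $Z_2$ gives $\mathbb E\{\xi(Z_1;\delta)\xi_2\}=0$, and integrating over $Z_1$ gives $\mathbb E\{D(Z_1,Z_2)\xi(Z_2;\delta)\}=0$. Therefore, for any positive weight $\omega$, the Cauchy–Schwarz inequality yields

$$
|\mathbb E\xi_1\xi_2|=|\mathbb E\,D(Z_1,Z_2)D(Z_2,Z_1)|\le\mathbb E\Big[D(Z_1,Z_2)^2\,\frac{\omega(Z_2)}{\omega(Z_1)}\Big].\tag{A.9}
$$

The function $a$ is 2-Lipschitz and has total variation 2. Hence $|A(\delta+\eta)-A(\delta)|\le2\Lambda s\|\eta\|$, and

$$
|f_{\delta+\eta}-f_\delta|\le Ct^{-2}\phi_d(x)\,(|x^\top\eta|+\|\eta\|)\,(\chi_\delta+\chi_{\delta+\eta}).\tag{A.10}
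$$

In particular, $|F(\delta+\eta)-F(\delta)|\le C\|\eta\|/t$.

If $\gamma<1/2$, take $\omega=1$ and fix $\bar v\in(\lim v,1)$. When $\|\delta\|^2$ and $\|\delta+\eta\|^2$ are at most $\bar v$, (A.10) and Hölder's inequality give

$$
\int\frac{(f_{\delta+\eta}-f_\delta)^2}{p}\le C\sum_{\delta'\in\{\delta,\delta+\eta\}}\mathbb E_X\Big[(|X^\top\eta|+\|\eta\|)^2e^{(|X^\top\delta'|+1/2)^2/2}\Big]\le C\|\eta\|^2.
$$

The complementary event contributes $o(1/n)$ by (F1). By (A.8), (F1) and (F2), $\mathbb E\|\eta(Z_2)\|^2\le C/n$. Thus (A.9) is $O(1/n)$.

If $\gamma\ge1/2$, take $\omega(z)=1+\mathbf 1\{|y|\le\ell\}/\phi(y)$. Then $p\omega\ge\phi_d$ on $\{|y|\le\ell\}$. Now (A.10) and (A.8) give, respectively,

$$
\int\frac{D(z,z')^2}{\omega(z)}\,dP(z)\le\frac{C\|\eta(z')\|^2}{t^{3}},\qquad \mathbb E\int\|\eta(z')\|^2\omega(z')\,dP(z')\le\frac{C\ell^3}n.
$$

Thus (A.9) is $O((\log n)^3/n)$, which is $o(B_n^{-2})$ when $\gamma>1/2$.

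Substitution in (A.5) gives $\epsilon_m\le C/B_n$ for $\gamma\ne1/2$, and $\epsilon_m\le n^{-1/2+o(1)}$ for $\gamma=1/2$. The theorem follows from (A.3). $\square$

### Proof of Proposition 3

Let $\theta=LK/N$ for a large constant $L$. By Lemma 1 and (F1), with probability tending to one the trial satisfies $\mathbb P_X(w(X)\le2,\ |X^\top\delta_n|\le1)\ge c$. Each external control then has $I\le\theta$ with conditional probability at least $c\theta$. By Chebyshev's inequality, at least $K$ of them do so with probability at least $1-C/L-o(1)$. On that event,

$$
\|u_{\mathcal S}\|^2\le\sum_{j\le N}u_j^2\,\mathbf 1\{|u_j|\le\theta/w(X_j)\},
$$

where the sum runs over the pool. The right side has expectation at most $N\theta^3\,\mathbb Ew^{-3}$.

By (F3), $\|\tilde r_{\mathcal S}\|^2\le\|u_{\mathcal S}\|^2=O_{\mathbb P}(K^3/N^2)$. So for a large constant $L'$, with probability arbitrarily close to one, at least $K/2$ pooled residuals satisfy $|\tilde r_i|\le L'K/N$.

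In a genuine sample, $\tilde r_i\sim N(0,1-H_{ii})$ given the design, and $H_{ii}\sim\mathrm{Beta}(d/2,(n+K-d)/2)$. Each residual therefore has a bounded density. The expected count is at most $CL'(n+K)K/N=o(K)$, and Markov's inequality separates the two laws. $\square$

### Proof of Theorem 2

Take $\Pi$ and $Q_n$ from the proof of Proposition 1, with $\rho$ so large that passing to $\mathbb P^\circ$ costs at most $1/n$. If $K>\sqrt n\log n$, that proof already gives $\int\Delta\,d\Pi\to1$. So assume $K\le\sqrt n\log n$.

Set $M=n+K$ and $\kappa=n^{-1/4}(\log n)^2$, and keep $\ell^2=2\gamma_n\log(n/\log n)$. Fix $b>0$. The constants below do not depend on $b$.

*First*, we define a test. Call the pooled arm *regular* if

$$
\max_i|\tilde r_i|\le\sqrt{3\log n}\qquad\text{and}\qquad\max_{|J|=K}\|H_{JJ}-\gamma_nI_K\|\le\kappa.
$$

Put $\alpha'=(\alpha-1/\log n)_+$, $\theta=\ell+b/\ell-\gamma_n\alpha'$ and $\varepsilon_i=Y_i-X_i^\top\beta$. With the convention $\operatorname{sign}(0)=1$, *flag* record $i$ if

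$$
(1+v)|\tilde r_i|\ge\alpha'\qquad\text{and}\qquad\operatorname{sign}(\tilde r_i)\{\varepsilon_i-(1+v)\tilde r_i\}>\theta.
$$

The test rejects if the arm is not regular or some record is flagged. It uses $\beta$, but not the source labels.

*Second*, we bound the rejection probability for a genuine sample. For a fixed unit vector $e$, we have $e^\top He\sim\mathrm{Beta}(d/2,(M-d)/2)$. This differs from $d/M$ by more than $\kappa/4$ with probability at most $Ce^{-cn\kappa^2}$.

Take a union bound over $1/4$-nets of the unit spheres in all $K$-dimensional coordinate subspaces. These contain at most $(9M)^K$ points, and $K\log(9M)=o(n\kappa^2)$. Also $|d/M-\gamma_n|=o(\kappa)$. Together with the Gaussian tail bound for the residuals, this shows that the sample is regular with probability $1-o(1)$.

Given the design, $\tilde r_i\sim N(0,1-H_{ii})$ and $\varepsilon_i-\tilde r_i\sim N(0,H_{ii})$ are independent. Write $|\tilde r_i|=\alpha'/(1+v)+x$. Since $v/(1+v)=\gamma_n$, a flag requires $x\ge0$ and

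$$
\operatorname{sign}(\tilde r_i)(\varepsilon_i-\tilde r_i)>\ell+b/\ell+vx.
$$

When $|H_{ii}-\gamma_n|\le\kappa$, the conditional probability of a flag is therefore at most

$$
C\int_0^\infty\bar\Phi\Big(\frac{\ell+b/\ell+vx}{\sqrt{H_{ii}}}\Big)dx\le\frac C{\ell^2}\,e^{-\ell^2/(2\gamma_n)-b/\gamma_n}\le\frac{Ce^{-b/\gamma_n}}n.
$$

Here we used $\kappa\ell^2\to0$. A genuine sample is thus rejected with probability at most $Ce^{-b/\gamma_n}+o(1)$.

*Third*, we bound the rejection probability under $\mathbb P^\circ$. Let $k$ be any sequence with $\liminf k/B_n(\alpha)>0$. Condition on the trial, the pool and the auxiliary randomness, which determine both regularity and $K_\alpha$. An irregular arm is rejected, so suppose the arm is regular and $K_\alpha\ge k$. Discarding an event of probability $o(1)$, suppose also that $\|r\|^2\le1.1(n-d)$.

By (F3), $\|V-vI_K\|\le C\kappa$. For $j\in\mathcal S$, the Cauchy–Schwarz inequality gives

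$$
w(X_j)\le\tfrac\pi2\|r\|\sqrt{V_{jj}/d}\le2.
$$

Thus every control counted by $K_\alpha$ has $|u_j|\ge\alpha$.

Put $\zeta=u_{\mathcal S}-(1+v)\tilde r_{\mathcal S}$. By (F3) again,

$$
\|\zeta\|^2\le C\kappa^2K\log n\le C(\log n)^6.
$$

At most $C(\log n)^8$ indices have $|\zeta_j|>1/\log n$, whereas $B_n(\alpha)\ge n^{(1-\gamma_n)/2}$. Hence there is a set $J\subset\mathcal S$ of at least $k/2$ indices with $|u_j|\ge\alpha$ and $|\zeta_j|\le1/\log n$.

Since $\varepsilon_j=u_j+X_j^\top\delta$, an index $j\in J$ is flagged whenever

$$
g_j:=\operatorname{sign}(\tilde r_j)X_j^\top\delta>\theta':=\theta+1/\log n.
$$

By (A.1), the $g_j$ are centered and jointly Gaussian, with variances $v+O(\kappa)$ and covariances $O(\kappa)$. Also $\theta'\asymp\sqrt{\log n}$. Let $p_*=\bar\Phi(\theta'/\sqrt v)$. Comparing the bivariate densities with those of $N(0,(v\pm C\kappa)I_2)$ gives, uniformly in $j\ne j'$,

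$$
\mathbb P(g_j>\theta')=(1+o(1))p_*,\qquad\mathbb P(g_j>\theta',\,g_{j'}>\theta')=(1+o(1))p_*^2.
$$

Now $\theta'\le\ell-\gamma_n\alpha+b/\ell+2/\log n$, and

$$
\frac{(\ell-\gamma_n\alpha)^2}{2v}=\frac{\ell^2}{2v}-(1-\gamma_n)\,\alpha\Big(\ell-\frac{\gamma_n\alpha}2\Big).
$$

Because $\ell\ge\sqrt{\log n}\ge\alpha$, the last bracket is at least $\frac12\sqrt{\log n}$. The Gaussian tail lower bound and (A.4) yield $p_*\ge ce^{-b/v}/B_n(\alpha)$. By the second moment inequality, some record is flagged with conditional probability at least

$$
(1-o(1))\frac{\lambda}{1+\lambda},\qquad\text{where }\lambda=\frac{c\,e^{-b/v}k}{B_n(\alpha)}.
$$

*Finally*, subtracting the two rejection probabilities gives

$$
\int\Delta(\beta,Q_n)\,d\Pi\ge\frac{\lambda}{1+\lambda}\int\mathbb P_{\beta,Q_n}(K_\alpha\ge k)\,d\Pi-Ce^{-b/\gamma_n}-o(1).\tag{A.11}
$$

For $k=k_n$ we have $\lambda\to\infty$. Letting $n\to\infty$ and then $b\to\infty$ shows that the $\Pi$-average of $\Delta-\mathbb P(K_\alpha\ge k_n)$ is at least $-o(1)$. Choose $\beta_n$ at which this difference is at least its average. $\square$

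### Proof of Corollary 1

For (a), apply Theorem 2 with

$$
\alpha=\min\Big\{\frac{\omega_n}{2\sqrt{\log n}},\sqrt{\log n}\Big\},\qquad k_n=K\exp\{-\tfrac14(1-\gamma_n)\alpha\sqrt{\log n}\}.
$$

Then $k_n=o(K)$ and $k_n/B_n(\alpha)\to\infty$, so $\mathbb P_{\beta_n,Q_n}(K_\alpha\ge k_n)\le\epsilon+o(1)$.

For (b), the borrowed residuals $u_j$ are i.i.d. $N(0,1)$. Take $\alpha=\frac12(1-\gamma)\sqrt{\log n}$ and $k_n=K\bar\Phi(\alpha)$. Then

$$
k_n=Kn^{-(1-\gamma)^2/8+o(1)},\qquad B_n(\alpha)=n^{1-\gamma-(1-\gamma)^2/4+o(1)}.
$$

Thus $k_n/B_n(\alpha)\to\infty$. The count $K_\alpha$ dominates a binomial variable with mean $2k_n\to\infty$, so $\mathbb P(K_\alpha\ge k_n)\to1$. Theorem 2 gives the claim. $\square$

### Proof of Theorem 3

Theorem 1 gives $\Delta_n^*(K)\to0$ under each of the stated sufficient conditions. For $\gamma\le1/2$, the converse statements follow from Proposition 1, passing to subsequences where needed.

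Let $\gamma>1/2$. If $K/B_n\to\infty$, Theorem 2 with $\alpha=0$ and $k_n=K$ gives $\Delta_n^*(K)\to1$.

It remains to treat a subsequence on which $K\ge c_1B_n$ for some $c_1>0$. By Proposition 1 we may assume $K\le\sqrt n\log n$. Apply (A.11) with $\alpha=0$ and $k=K$, and use $1/\gamma_n=1+1/v$. For some $c_2>0$ that does not depend on $b$,

$$
\Delta_n^*(K)\ge e^{-b/v}\big(c_2-Ce^{-b}\big)-o(1).
$$

For a large fixed $b$, the right side is bounded away from zero. Hence $\Delta_n^*(K)\to0$ requires $K/B_n\to0$. $\square$
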